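\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Key Length of Secure Distributed Hypothesis Testing}
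\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure distributed hypothesis testing, clients holding i.i.d.\ samples each send one message to a server, which should learn the hypothesis class of the sampled distribution and nothing more. Kurri, Narayanan, Prabhakaran and Sahasranand proved that two Bernoulli distributions cannot be securely tested against a third unless the clients share a secret key, and that one key bit solves this problem. We prove impossibility results that hold in the presence of a key. Testing three Bernoulli distributions against a fourth, with correctness error $\eps$ and privacy error $\delta$, requires $\Omega(\log\frac1{\eps+\delta})$ key bits, regardless of the number of samples and the length of the messages. The same bound holds over every finite domain under a convexity condition, and a key of this order suffices for all finite classes. We also characterize the classes that need no key and the Bernoulli classes that need only a bounded key. Finally, for almost all finite classes, the optimal key length at $\delta=\eps$ and order-optimal communication is $0$, $\Theta(1)$, $\Theta(\log\log\frac1\eps)$ or $\Theta(\log\frac1\eps)$, and we determine which case occurs.
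\end{abstract}

\section{Introduction}
Suppose that each of $n$ clients draws one sample from an unknown distribution $\mu$ and sends one message to a server. The server knows that $\mu$ belongs to one of two classes, $\cH_0$ or $\cH_1$, and has to find out which. Forwarding the samples would settle the question, but it would also let the server estimate $\mu$. In \emph{secure distributed hypothesis testing} (SDHT), introduced by Kurri, Narayanan, Prabhakaran and Sahasranand~\cite{KNPS}, the joint law of the messages must be nearly the same for all members of a class.

The main theorem of~\cite{KNPS} says that clients who act independently cannot securely test $\{\Ber(p_0),\Ber(p_1)\}$ against $\{\Ber(p_2)\}$, for any distinct $p_0,p_1,p_2$. That obstruction disappears once the clients share a single random bit unknown to the server. For general classes, the construction in~\cite{KNPS} uses a key whose length is polynomial in the number of samples. These results leave open whether any testing problem needs more than one key bit.

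\subsection*{Our Contributions}
We extend the impossibility theorem to schemes with a key, and we give constructions that match the resulting bounds.

Our main result is a lower bound of $\Omega(\log\frac1{\eps+\delta})$ on the key length, where $\eps$ and $\delta$ are the correctness and privacy errors (Theorem~\ref{thm:log}). It applies as soon as a third Bernoulli distribution is added to the null hypothesis above. The clients may be arbitrarily many, may use different channels, and may send arbitrarily long messages. The bound has the right order, since all finite classes can be tested with a key of this order (Theorem~\ref{thm:upper}).

We then ask when a key of bounded length is enough. No key is needed exactly when the two classes have disjoint affine hulls (Proposition~\ref{prop:keyless}); this contains Theorem~1 and Corollary~1 of~\cite{KNPS}. For almost all classes with at least $|\cX|+2$ members in total, where $\cX$ is the sample domain, the key must have $\Omega(\log\log\frac1{\eps+\delta})$ bits (Theorem~\ref{thm:loglog}). For Bernoulli classes, either one bit suffices or no bounded key does (Corollary~\ref{cor:ber}).

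The doubly logarithmic order is attained when the classes lie on concentric spheres in suitable affine coordinates (Theorem~\ref{thm:sphere}). This leads to a division of almost all finite classes into four regimes, for schemes whose communication has optimal order (Theorem~\ref{thm:four}).

\subsection*{Related Work}
The closest work is~\cite{KNPS}, from which we take the model and the idea of adding squared Hellinger distances over the clients. We know of no earlier lower bound for SDHT with a key. The general scheme of~\cite{KNPS} evaluates a test by a private simultaneous messages protocol~\cite{FKN,ES}. Its key length and communication are polynomial in $n$, with a degree that grows with $|\cX|$. For finite classes, Theorem~\ref{thm:upper} makes both linear in $n$ and achieves perfect privacy. The scheme of~\cite{KNPS} also covers infinite classes, which Theorem~\ref{thm:upper} does not.

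Lower bounds on randomness and communication are known for secure function computation; see, for example, \cite{DPP,HW}. There the function is prescribed and privacy concerns the individual inputs. An SDHT scheme need not compute any particular function of the samples, and its privacy is required only after averaging over them.

With a key, the messages follow a mixture of product distributions. Identifiability of such mixtures has been studied through the spans of coordinatewise products of mean vectors~\cite{TMM,CM,GS}. The proof of Proposition~\ref{prop:rigid} follows this idea, with volume in place of dimension. The argument with minors in Theorem~\ref{thm:loglog} is a quantitative, two-class version of the argument by which Leader, Russell and Walters~\cite{LRW} and Eberhard~\cite{Eb} showed that generic spherical sets do not embed in finite transitive sets. Our constructions use the standard masking of a product in a group~\cite{FKN}, large additive masks as in arithmetic garbling~\cite{AIK}, and spherical designs~\cite{BRV} combined as in the subgroup algorithm~\cite{DS}.

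\subsection*{Notation}
The domain $\cX$ has $d+1\ge2$ elements. We write $\Delta$ for the set of distributions on $\cX$, and identify it with a subset of $[0,1]^d$ when convenient. ``Almost all'' refers to Lebesgue measure, with $\cX$ and the two class sizes fixed. Affine and convex hulls are denoted $\aff$ and $\conv$. The output law of a channel $W$ on input law $\nu$ is $W\nu$. The logarithm $\log$ has base $2$. The positive constants $c,C$, and those in asymptotic notation, may depend on the classes and may change from line to line.

We use relative entropy $\KL$ in nats, the $\chi^2$-divergence, the squared Hellinger distance $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, and the affinity $\BC=1-h^2/2$. The inequalities
\begin{equation}\label{eq:basic}
\tfrac12\BC^2\le 1-\dtv\le\BC,\qquad h^2\le\KL\le\chi^2
\end{equation}
are standard~\cite{PW}. Factoring $P-Q$ as a difference of squares gives
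\begin{equation}\label{eq:dom}
\chi^2(P\|Q)\le4a\,h^2(P,Q)\quad\text{if }P\le aQ.
\end{equation}
For product distributions $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$, put $\rho^2(P,Q)=\sum_ih^2(P_i,Q_i)$. Then $\rho$ is a metric. Since $\BC$ is multiplicative,
\begin{equation}\label{eq:tensor}
1-\dtv(P,Q)\le\BC(P,Q)\le e^{-\rho^2(P,Q)/2}.
\end{equation}

\section{Problem Statement}
Let $\cH_0,\cH_1\subset\Delta$ be disjoint and nonempty. Write $\cH=\cH_0\cup\cH_1$, and $m=|\cH|$ when the classes are finite.

\begin{definition}[\cite{KNPS}]
A scheme with $n$ clients and $L$ keys consists of channels $W_{ik}$ from $\cX$ to finite sets $\cY_i$, for $i\in[n]$ and $k\in[L]$, and a detector $D:\prod_i\cY_i\to\{0,1\}$. The key $K$ is uniform on $[L]$, independent of the samples, and hidden from the server. When the samples are i.i.d.\ with law $\nu$, the law of the messages given $K=k$ and their unconditional law are
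\[
P_{k\nu}=\bigotimes_{i=1}^nW_{ik}\nu,\qquad P_\nu=\frac1L\sum_{k=1}^LP_{k\nu}.
\]
The scheme is an $(\eps,\delta)$-SDHT scheme if, for $b\in\{0,1\}$ and all $\nu,\nu'\in\cH_b$,
\[
P_\nu[D=b]\ge1-\eps\qquad\text{and}\qquad\dtv(P_\nu,P_{\nu'})\le\delta.
\]
Its key length is $\log L$ and its communication is $\sum_i\log|\cY_i|$.
\end{definition}

For $\eps>0$ and $\delta\ge0$, let $\kappa(\eps,\delta)$ be the least key length of an $(\eps,\delta)$-SDHT scheme, with no restriction on $n$ or on the sets $\cY_i$. Passing to subclasses cannot increase $\kappa$.

\begin{remark}\label{rem:transmit}
Most of our schemes have the following form. Let $f_1,\dots,f_L:\Delta\to[-a,a]^q$ be affine maps. Divide the clients evenly among the $q$ coordinates. A client assigned to coordinate $j$, holding sample $x$, sends a random sign with mean $f_K(\mathbf 1_x)_j/a$, where $\mathbf 1_x$ is the point mass at $x$. We say that the clients \emph{transmit} $f_K(\nu)$.

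Given the key, the messages are independent with means $f_K(\nu)_j/a$. So the conditional probability of each message string is a fixed polynomial of degree at most $n$ in $f_K(\nu)$. By Hoeffding's inequality, the server can estimate every coordinate of $f_K(\nu)$ to within $\theta$, except with probability $2q\exp(-n\theta^2/(2qa^2))$.
\end{remark}

\section{Main Results}
We begin with the case of no key, for arbitrary classes.

\begin{proposition}\label{prop:keyless}
If $\aff\cH_0$ and $\aff\cH_1$ are disjoint, there is an $(e^{-\Omega(n)},0)$-SDHT scheme with one bit per client and no key. Otherwise $\kappa(\eps,\delta)\ge1$ whenever $\eps+\delta$ is sufficiently small.
\end{proposition}

Our main theorem shows that a simple convexity condition forces a much longer key.

\begin{theorem}\label{thm:log}
Let the classes be finite. Suppose that one of the following holds, with interiors taken relative to $\aff\cH$:
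\begin{itemize}
\item[(a)] for some $b$, a member of $\cH_b$ lies in the interior of $\conv\cH_b$;
\item[(b)] each class has a member in the interior of $\conv\cH$.
\end{itemize}
Then, whenever $\eps+\delta$ is sufficiently small,
\[
\kappa(\eps,\delta)\ge c\log\frac1{\eps+\delta}.
\]
\end{theorem}

By passing to subclasses, the bound also holds whenever one class has nonempty interior in $\Delta$. For finite classes it is matched by the better of the following two schemes.

\begin{theorem}\label{thm:upper}
Let the classes be finite and let $0<\eps,\delta\le1/2$.
\begin{itemize}
\item[(i)] There is an $(\eps,0)$-SDHT scheme with $O(\log\frac1\eps)$ clients, one bit per client, and key length $O(\log\frac1\eps)$.
\item[(ii)] There is an $(\eps,\delta)$-SDHT scheme with one bit per client and key length $O(\log\frac1\delta)$, uniformly in $\eps$.
\end{itemize}
In particular, $\kappa(\eps,\delta)=\Theta(\log\frac1{\eps+\delta})$ under the hypothesis of Theorem~\ref{thm:log}.
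\end{theorem}

Even without the convexity condition, bounded keys typically fail.

\begin{theorem}\label{thm:loglog}
The bound
\[
\kappa(\eps,\delta)\ge\frac15\log\log\frac1{\eps+\delta}-C\qquad(\eps+\delta\le1/2)
\]
holds
\begin{itemize}
\item[(i)] for almost all classes with $m\ge|\cX|+2$;
\item[(ii)] for $\{\Ber(p_0),\Ber(p_1)\}$ vs.\ $\{\Ber(p_2),\Ber(p_3)\}$, whenever the $p_j$ are distinct and $p_0+p_1\ne p_2+p_3$.
\end{itemize}
\end{theorem}

For binary samples these results determine exactly when a bounded key suffices. Call two pairs \emph{nested} if one lies between the two members of the other.

\begin{corollary}\label{cor:ber}
For finite classes of Bernoulli distributions and sufficiently small $\eps+\delta$:
\begin{enumerate}
\item $\kappa(\eps,\delta)=0$ if $m=2$.
\item $\kappa(\eps,\delta)=1$ if $m=3$, or if the classes are two pairs with the same midpoint.
\item $\kappa(\eps,\delta)=\Theta(\log\frac1{\eps+\delta})$ if some class has at least three members, or if the classes are two pairs that are not nested.
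\item $\kappa(\eps,\delta)$ is $\Omega(\log\log\frac1{\eps+\delta})$ and $O(\log\frac1{\eps+\delta})$ for nested pairs with different midpoints.
\end{enumerate}
\end{corollary}

Over larger domains, the double logarithm can be the true order. Call the classes \emph{concentric} if there are an affine map $T:\Delta\to\bR^q$, for some $q\le d$, and numbers $r_0\ne r_1$ such that $\|T(\nu)\|_2=r_b$ for all $\nu\in\cH_b$.

\begin{theorem}\label{thm:sphere}
Concentric classes, finite or infinite, have an $(e^{-\Omega(n)},0)$-SDHT scheme with one bit per client and key length $O(\log n)$. If $q=1$, one key bit suffices.
\end{theorem}

When members of the two classes have overlapping supports, error $\eps$ requires $\Omega(\log\frac1\eps)$ communicating clients even without privacy. Our last result concerns schemes whose communication has this optimal order.

\begin{theorem}\label{thm:four}
For almost all finite classes, the optimal key length of $(\eps,\eps)$-SDHT schemes with $O(\log\frac1\eps)$ bits of communication is, as $\eps\to0$,
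\begin{enumerate}
\item $0$, if $m\le|\cX|$;
\item $\Theta(1)$, if $m=|\cX|+1$;
\item $\Theta(\log\log\frac1\eps)$, if $m\ge|\cX|+2$ and the classes are concentric;
\item $\Theta(\log\frac1\eps)$, if $m\ge|\cX|+2$ and the classes are not concentric.
\end{enumerate}
All the upper bounds hold with perfect privacy. The lower bounds in cases 2 and 3 hold with unrestricted communication.
\end{theorem}

Case 3 occurs with positive measure. For example, when $|\cX|=3$, any four points close to the vertices of a square lie on an ellipse, and almost every fifth point lies off that ellipse.

\section{Proofs}
In the lower bounds we put $\eta=\eps+\delta$ and $t=\ln(1/\eta)$, and use only that both errors are at most $\eta$.

\subsection*{Proof of Theorem~\ref{thm:log}}
The idea is that the relative entropy of the messages from a fixed product distribution, conditioned on the key, is a convex function of $\nu$. Correctness forces its Jensen gap to be of order $t$, whereas privacy allows it to vary within a class by only about $\ln L$. We begin with one lemma for each requirement.

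\begin{lemma}\label{lem:correct}
Let $\mu_0\in\cH_0$ and $\mu_1\in\cH_1$ satisfy $\beta=\BC(\mu_0,\mu_1)>0$. Then, for every key $k$,
\[
\rho^2(P_{k\mu_0},P_{k\mu_1})\ge\beta\,(t-\ln(4L)).
\]
\end{lemma}
\begin{proof}
Given $K=k$, each of the two error probabilities is at most $L\eta$. By \eqref{eq:basic}, $\BC(P_{k\mu_0},P_{k\mu_1})^2\le4L\eta$. This affinity is the product of the numbers $\beta_i=\BC(W_{ik}\mu_0,W_{ik}\mu_1)$, and $\beta_i\ge\beta$ by data processing. Hence
\[
t-\ln(4L)\le-2\sum_i\ln\beta_i\le\frac2\beta\sum_i(1-\beta_i)=\frac1\beta\,\rho^2(P_{k\mu_0},P_{k\mu_1}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:private}
Let $P=\frac1s\sum_{k=1}^sP_k$ and $P'=\frac1s\sum_{k=1}^sP'_k$ be mixtures with $\dtv(P,P')\le\gamma$. If $\ln(1+\chi^2(P_k\|Q))\le A$ for all $k$, then
\[
\frac1s\sum_k\KL(P_k\|Q)\le\frac1s\sum_k\KL(P'_k\|Q)+\ln s+\gamma A+2.
\]
\end{lemma}
\begin{proof}
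We may assume that the right side is finite. The left side equals $\KL(P\|Q)+\frac1s\sum_k\KL(P_k\|P)$, which is at most $\KL(P\|Q)+\ln s$. By convexity, it remains to show that $\KL(P\|Q)\le\KL(P'\|Q)+\gamma A+2$.

Let $g=\ln(1+P/Q)\ge0$. Then $\KL(P\|Q)\le\bE_Pg$. Since $\bE_Qe^g=2$, the variational formula for relative entropy gives $\bE_{P'}g\le\KL(P'\|Q)+\ln2$. Convexity of $\chi^2$ gives $\bE_Pe^g=2+\chi^2(P\|Q)\le2e^A$.

The measure $(P-P')_+$ is at most $P$ and has mass $\theta\le\gamma$. We may assume that $\theta>0$. By Jensen's inequality,
\[
\bE_Pg-\bE_{P'}g\le\sum_y(P-P')_+(y)\,g(y)\le\theta\ln\frac{2e^A}\theta\le\gamma A+\frac2e.
\]
Finally, $\ln2+2/e<2$.
\end{proof}

\emph{Step 1: a consequence of the convexity condition.}
Suppose that $\mu\in\cG\subset\cH$ and that $\mu$ is interior to $\conv\cG$ relative to $\aff\cH$. Such a pair exists under either hypothesis. Write $\mu=\sum_{\xi\in\cG}\lambda_\xi\xi$ as a convex combination with all $\lambda_\xi>0$. Since $\aff\cG=\aff\cH$, the support of $\mu$ contains that of every member of $\cH$. In particular, Lemma~\ref{lem:correct} applies to $\mu$ and any member of the other class.

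We claim that, for every channel $W$ and all $\nu,\nu'\in\cH$,
\begin{equation}\label{eq:gap}
h^2(W\nu,W\nu')\le C\sum_{\xi\in\cG}\lambda_\xi\KL(W\xi\|W\mu).
\end{equation}
Indeed, $\chi^2(W\nu\|W\mu)^{1/2}$ is a seminorm of $\nu-\mu$. The vector $\nu-\mu$ is a linear combination of the vectors $\xi-\mu$, with coefficients that do not depend on $W$. Therefore
\[
h^2(W\nu,W\mu)\le\chi^2(W\nu\|W\mu)\le C\sum_{\xi\in\cG}\chi^2(W\xi\|W\mu).
\]
As $W\xi\le W\mu/\lambda_\xi$, inequalities \eqref{eq:basic} and \eqref{eq:dom} bound each summand by $4\KL(W\xi\|W\mu)/\lambda_\xi$. The triangle inequality for $h$ now gives \eqref{eq:gap}.

\emph{Step 2: restriction to a cluster of keys.}
If $L>\eta^{-1/7}$ we are done, so assume $L\le\eta^{-1/7}$. Put
\[
R_k=\max_{\nu,\nu'\in\cH}\rho(P_{k\nu},P_{k\nu'}),\qquad R=\max_kR_k.
\]
For small $\eta$, Lemma~\ref{lem:correct} gives $R_k^2\ge ct$ for every $k$.

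Join two keys $k,k'$ if $\rho^2(P_{k\nu},P_{k'\nu'})\le2t$ for some $\nu,\nu'\in\cH$. Let $S$ be the connected component of a key with $R_k=R$. Following a path in $S$ gives
\begin{equation}\label{eq:diam}
\rho(P_{k\nu},P_{k'\nu'})\le L(R+\sqrt{2t})\le CLR\qquad(k,k'\in S,\ \nu,\nu'\in\cH).
\end{equation}

Privacy survives the restriction to $S$, up to a factor polynomial in $L$. To see this, write $a_\nu=\sum_{k\in S}P_{k\nu}$ and $\bar a_\nu=\sum_{k\notin S}P_{k\nu}$. Pointwise,
\[
(a_\nu-a_{\nu'})_+\le L(P_\nu-P_{\nu'})_++\min(a_\nu,\bar a_{\nu'}).
\]
If $k\in S$ and $k'\notin S$, then $\min(P_{k\nu},P_{k'\nu'})$ has mass at most $\eta$, by \eqref{eq:tensor}. Thus, for $\nu,\nu'$ in the same class,
\begin{equation}\label{eq:cluster}
\dtv\bigl(a_\nu/|S|,\,a_{\nu'}/|S|\bigr)\le L\eta+L^2\eta\le2L^2\eta.
\end{equation}

\emph{Step 3: the upper bound from privacy.}
Define
\[
Q_i=\frac1{m|S|}\sum_{k\in S}\sum_{\nu\in\cH}W_{ik}\nu,\qquad Q=\bigotimes_iQ_i,\qquad G(\nu)=\frac1{|S|}\sum_{k\in S}\KL(P_{k\nu}\|Q).
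\]
For $k\in S$ and $\nu\in\cH$ we have $W_{ik}\nu\le mLQ_i$. Use, in turn, multiplicativity of $1+\chi^2$, inequality \eqref{eq:dom}, and convexity of $h^2$ together with \eqref{eq:diam}:
\[
\ln(1+\chi^2(P_{k\nu}\|Q))\le\sum_i\chi^2(W_{ik}\nu\|Q_i)\le4mL\sum_ih^2(W_{ik}\nu,Q_i)\le CL^3R^2.
\]
By Lemma~\ref{lem:private} and \eqref{eq:cluster}, any $\nu,\nu'$ in the same class satisfy
\begin{equation}\label{eq:omega}
G(\nu)-G(\nu')\le\omega:=\ln L+2+CL^5\eta R^2.
\end{equation}

\emph{Step 4: the lower bound from convexity.}
Under (a), take $\cG=\cH_b$ and let $\mu$ be its interior member. Under (b), take $\cG=\cH$ and let $\mu$ be an interior member of a class that contains a maximizer of $G$ on $\cH$. In both cases, \eqref{eq:omega} gives $G(\xi)\le G(\mu)+\omega$ for every $\xi\in\cG$.

Since $W_{ik}\mu=\sum_\xi\lambda_\xi W_{ik}\xi$,
\[
\sum_\xi\lambda_\xi\KL(W_{ik}\xi\|Q_i)-\KL(W_{ik}\mu\|Q_i)=\sum_\xi\lambda_\xi\KL(W_{ik}\xi\|W_{ik}\mu).
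\]
Sum over $i$, average over $k\in S$, and apply \eqref{eq:gap}. With $V=\frac1{|S|}\sum_{k\in S}R_k^2$, this gives $cV\le\omega$. Since $R^2\le LV$,
\[
cV\le\ln L+2+CL^6\eta V.
\]
Here $L^6\eta\le\eta^{1/7}$, so the last term can be absorbed on the left when $\eta$ is small. As $V\ge ct$, we conclude that $\ln L=\Omega(t)$.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:upper}}
Choose a linear functional $z$ on $\bR^{\cX}$ that is injective on $\cH$. By interpolation, there is a real polynomial $g$, of degree $s\ge1$, with $g(z(\nu))=(-1)^b$ for all $\nu\in\cH_b$.

(i) Homogenizing with $\sum_x\nu(x)=1$, write
\[
g(z(\nu))=\sum_{x\in\cX^s}\alpha_x\prod_{j=1}^s\nu(x_j).
\]
Consider a group of $s$ clients with samples $X_1,\dots,X_s$. Their key consists of a uniform $x\in\cX^s$ and independent masks $(r_1,\dots,r_s)$, uniform among the sign vectors with product $1$. Client $j$ privately draws a sign $Z_j$ with mean $\mathbf 1\{X_j=x_j\}$, except that for $j=1$ this mean is multiplied by $\alpha_x/\|\alpha\|_\infty$. The client sends $r_jZ_j$.

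Given their product, the messages are uniform among the sign vectors with that product. For $\nu\in\cH_b$ the product has mean $(-1)^b\gamma$, where $\gamma=1/(|\cX|^s\|\alpha\|_\infty)$. Hence the law of the messages depends only on $b$. Run $N$ groups with independent keys, and let the server take the majority of the $N$ products. Privacy is perfect, the error is at most $e^{-\gamma^2N/2}$, and both the key length and the number of clients are $O(N)$.

(ii) Let $\Lambda$ be the additive subgroup of $\bR$ generated by $z(\cH)$. Let $\Lambda'$ be the subgroup generated by all products of one coefficient of $g$ with fewer than $s$ factors from $z(\cH)$. Both groups are finitely generated and torsion-free, so we may fix a $\mathbb Z$-basis of each.

For an integer $M$, the key consists of a number $r$ and a polynomial $A(w)$ of degree less than $s$. The number $r$ is uniform among the elements of $\Lambda$ with coordinates in $[-M,M]$. Independently, each coefficient of $A$ is uniform among the elements of $\Lambda'$ with coordinates in $[-M^s,M^s]$. There are $M^{O(1)}$ keys. Set
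\[
u=z(\nu)+r,\qquad F(w)=g(w-r)+(w-u)A(w).
\]
For a fixed key, $u$ and the coefficients of $F$ are affine in $\nu$. The clients transmit them as in Remark~\ref{rem:transmit}. Only finitely many vectors can occur, so for large $n$ the server identifies the vector with probability at least $1-\eps$. It then computes $F(u)=(-1)^b$.

For privacy, write $g(w)=\sum_jg_jw^j$. Then
\[
F(w)=(-1)^b+(w-u)\bigl(A(w)+E(w)\bigr),\qquad E(w)=\sum_jg_j\sum_{l=0}^{j-1}(w-r)^lz(\nu)^{j-1-l}.
\]
The coefficients of $E$ lie in $\Lambda'$ and have coordinates $O(M^{s-1})$. Given $r$, the shift by $E$ therefore changes the law of $A$ by $O(1/M)$ in total variation. The shift by $z(\nu)$ changes the law of $r$ by $O(1/M)$. Thus the law of $(u,A+E)$ is within $O(1/M)$ of that of $(r,A)$, and the law of $(u,F)$ is within $O(1/M)$ of a law that depends only on $b$. By Remark~\ref{rem:transmit}, the same is true of the messages, for every $n$. Take $M=\lceil C/\delta\rceil$.\hfill$\square$

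\subsection*{Proof of Theorem~\ref{thm:loglog}}
We show that a scheme with few keys produces affine functions whose values at different members of a class are nearly permutations of one another. We then show that such functions are nearly constant.

Fix base points $\mu_0\in\cH_0$ and $\mu_1\in\cH_1$. Let $\pi=(\pi_\nu)_{\nu\in\cH}$ be a tuple of permutations of $[\ell]$. The \emph{defect} of functions $f_1,\dots,f_\ell$ with respect to $\pi$ is
\begin{equation}\label{eq:defect}
\zeta=\max_{b\in\{0,1\}}\ \max_{\nu\in\cH_b}\ \max_{k\in[\ell]}\ \bigl|f_{\pi_\nu(k)}(\nu)-f_k(\mu_b)\bigr|.
\end{equation}
We call $\pi$ transitive if the group it generates is transitive on $[\ell]$.

\begin{definition}
Let $\Gamma\ge1$. The classes are \emph{$(L,\Gamma)$-rigid} if, for every $\ell\le L$, every transitive $\pi$, and all affine $f_1,\dots,f_\ell:\Delta\to\bR$,
\[
|f_k(\nu)-f_{k'}(\nu')|\le\Gamma\zeta\qquad(k,k'\in[\ell],\ \nu,\nu'\in\cH).
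\]
\end{definition}

\begin{proposition}\label{prop:rigid}
Suppose that the classes are finite and $(L,\Gamma)$-rigid, and that $\beta=\BC(\mu_0,\mu_1)>0$. Then every scheme with $L$ keys satisfies $t\le CL^2(L+\ln\Gamma)$.
\end{proposition}
\begin{proof}
Put $N=mL$. We may assume that $t\ge C_0N^3$, where $C_0$ is a sufficiently large constant. The other constants below do not depend on $C_0$.

By Lemma~\ref{lem:correct}, $\rho^2(P_{1\mu_0},P_{1\mu_1})\ge\beta t/2$. Each client contributes at most $2$ to this sum. We can therefore form $J\ge\beta t/12$ disjoint blocks of clients, each contributing at least $1$.

\emph{Step 1: choosing a block.}
For a real function $\phi$ of the messages, let $[\phi]\in\bR^N$ be the vector of its expectations under the laws $P_{k\nu}$. For $0\le j\le J$, let
\[
\cC_j=\bigl\{[\phi]+w:\ |\phi|\le1,\ \phi\text{ depends only on blocks }1,\dots,j,\ \|w\|_\infty\le\eta\bigr\}.
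\]
These are increasing, symmetric convex bodies. They contain $[-\eta,\eta]^N$ and the all-ones vector $\mathbf 1$, and they lie in $[-2,2]^N$. Hence, for some $j\ge1$,
\[
\frac{\vol\cC_j}{\vol\cC_{j-1}}\le(2/\eta)^{N/J}\le e^{CN}.
\]
Fix this $j$, and let $\|\cdot\|$ be the norm with unit ball $\cC_{j-1}$. For nonzero $x\in\cC_j$ and integers $0\le l\le\|x\|/2$, the sets $\frac12(\cC_{j-1}+2lx/\|x\|)$ lie in $\cC_j$ and have disjoint interiors. Comparing volumes gives
\[
\|x\|\le\Lambda:=2^{N+1}e^{CN}\qquad(x\in\cC_j).
\]

Let $\psi$ depend only on block $j$, with $|\psi|\le1$. The blocks are independent under each $P_{k\nu}$. So, for $[\phi]+w\in\cC_{j-1}$, the coordinatewise product $[\psi]([\phi]+w)=[\psi\phi]+[\psi]w$ lies in $\cC_j$. Thus
\begin{equation}\label{eq:mult}
\bigl\|[\psi]\,x\bigr\|\le\Lambda\|x\|\qquad(x\in\bR^N).
\end{equation}
Also, privacy implies that for $\nu,\nu'$ in the same class,
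\begin{equation}\label{eq:functional}
\Bigl|\sum_k(x_{k\nu}-x_{k\nu'})\Bigr|\le4L\eta\|x\|\qquad(x\in\bR^N),
\end{equation}
since on $\cC_{j-1}$ each of $[\phi]$ and $w$ contributes at most $2L\eta$.

\emph{Step 2: matching the keys on this block.}
Let $\tilde P_{k\nu}$ be the marginal of $P_{k\nu}$ on block $j$, and put $\tau=\eta^{1/(2N^2)}$. Join two of the $N$ indices $(k,\nu)$ if the corresponding marginals are within $\tau$ in total variation. Let $\cA$ be a connected component of this graph.

For $a\in\cA$ and $a'\notin\cA$, there is a function $\psi$ of block $j$ with $|\psi|\le1$ and $[\psi]_a-[\psi]_{a'}\ge2\tau$. The vector
\[
u_{aa'}=\frac{[\psi]-[\psi]_{a'}\mathbf 1}{[\psi]_a-[\psi]_{a'}}
\]
equals $1$ at $a$ and $0$ at $a'$. By \eqref{eq:mult}, multiplication by it has operator norm at most $\Lambda/\tau$. The indicator vector of the complement of $\cA$ is
\[
x=\prod_{a\in\cA}\Bigl(\mathbf 1-\prod_{a'\notin\cA}u_{aa'}\Bigr),
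\]
so $\|x\|\le(2\Lambda/\tau)^{N^2}$. For this $x$, the left side of \eqref{eq:functional} is an integer. The right side is at most $4L(2\Lambda)^{N^2}e^{-t/2}$, which is less than $1$ by the choice of $C_0$. Hence $\cA$ contains equally many indices $(\cdot,\nu)$ and $(\cdot,\nu')$ whenever $\nu,\nu'$ are in the same class.

We can therefore choose permutations $\pi_\nu$ of $[L]$ such that $(\pi_\nu(k),\nu)$ and $(k,\mu_b)$ lie in the same component, for all $k$ and all $\nu\in\cH_b$. The corresponding marginals are within $N\tau$ in total variation, and $N\tau\le1/2$ by the choice of $C_0$. By \eqref{eq:tensor},
\begin{equation}\label{eq:matched}
\rho^2(\tilde P_{\pi_\nu(k)\nu},\tilde P_{k\mu_b})\le-2\ln(1-N\tau)\le4N\tau.
\end{equation}

\emph{Step 3: applying rigidity.}
Restrict the keys to the orbit of key $1$ under the group generated by $\pi$. Fix a client $i$ in block $j$ and a symbol $y\in\cY_i$. The functions $f_k(\nu)=(W_{ik}\nu)(y)$ are affine and nonnegative. Let $M$ be their largest value on $\cH$, and let $\zeta_{iy}$ be the defect of the functions $\sqrt{f_k}$.

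The functions $f_k$ have defect at most $2\sqrt M\zeta_{iy}$. Rigidity gives $M-f_k(\nu)\le2\Gamma\sqrt M\zeta_{iy}$, and hence $0\le\sqrt M-\sqrt{f_k(\nu)}\le2\Gamma\zeta_{iy}$. In particular,
\[
\bigl(\sqrt{f_1(\mu_0)}-\sqrt{f_1(\mu_1)}\bigr)^2\le4\Gamma^2\zeta_{iy}^2.
\]
Sum over $i$ and $y$. The left side sums to at least $1$, by the choice of blocks. Bounding the maximum in $\zeta_{iy}^2$ by a sum of at most $N$ squares and using \eqref{eq:matched}, we get $\sum_{i,y}\zeta_{iy}^2\le4N^2\tau$. Thus $1\le16\Gamma^2N^2\tau$, that is, $t\le2N^2\ln(16\Gamma^2N^2)$.
\end{proof}

It now suffices to prove, in both cases of the theorem, that the classes are $(L,e^{CL^3})$-rigid for all $L$. Proposition~\ref{prop:rigid} then gives $t\le CL^5$. Base points with overlapping supports exist in both cases.

(i) Regard the classes as a point $\mathbf x\in\bR^{md}$. Fix $\ell$ and a transitive $\pi$. Write $f_k(\nu)=\langle a_k,\nu\rangle+c_k$ with $a_k\in\bR^d$. Subtracting a common constant, we may take $c_1=0$, which leaves $r=(d+1)\ell-1$ unknowns. The differences in \eqref{eq:defect} are obtained by applying a matrix $A_\pi(\mathbf x)$ to these unknowns. Its entries are integer polynomials in $\mathbf x$ of degree at most $1$, bounded by $1$ in absolute value on $[0,1]^{md}$.

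We first find one point of $\bR^{md}$ at which $A_\pi$ is injective; it need not represent valid classes. Place both base points at $0$. Since $m-2\ge d+1$, we can place $d+1$ of the other points at the $d$ standard basis vectors and the negative of their sum. If the defect is zero, then $\sum_kf_k(\nu)^2=\sum_kf_k(0)^2$ at each of these $d+1$ points. On adding these equations, the terms linear in $\nu$ cancel, leaving $\sum_{k,\nu}\langle a_k,\nu\rangle^2=0$. So all $a_k$ vanish. Transitivity then gives $c_k=c_1=0$ for all $k$.

Consequently, some $r\times r$ minor $p_\pi$ of $A_\pi$ is a nonzero integer polynomial of degree at most $r$. It is nonzero somewhere on the grid $\{0,\frac1r,\dots,1\}^{md}$, so $\max_{[0,1]^{md}}|p_\pi|\ge r^{-r}$.

We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}: if $p$ is a real polynomial of degree at most $r$ and $E\subset[0,1]^v$ has positive measure, then
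\[
\max_{[0,1]^v}|p|\le\Bigl(\frac{4v}{\vol E}\Bigr)^r\sup_E|p|.
\]
It follows that $|p_\pi|\le e^{-\ell^3}$ on a subset of $[0,1]^{md}$ of measure at most $4mdr\,e^{-\ell^2/(d+1)}$. There are at most $(\ell!)^m$ tuples $\pi$ for each $\ell$, so these measures have a finite sum. By the Borel--Cantelli lemma, almost every $\mathbf x$ lies in only finitely many of these sets. Moreover, almost every $\mathbf x$ is a zero of no $p_\pi$. For such $\mathbf x$ there is $c>0$ with $|p_\pi(\mathbf x)|\ge ce^{-\ell^3}$ for all $\ell$ and $\pi$. By Cramer's rule, every unknown has absolute value at most $r!\,\zeta/|p_\pi(\mathbf x)|\le e^{C\ell^3}\zeta$. This proves the required rigidity.

(ii) Write $f_k(\Ber(p))=a_kp+c_k$ and $a=\max_k|a_k|$. By transitivity, all values of the $f_k$ on $\cH$ lie within $L(a+\zeta)$ of one another. After subtracting a common constant, they are at most $L(a+\zeta)$ in absolute value. Put $F(p)=\sum_k(a_kp+c_k)^2$. Both $|F(p_1)-F(p_0)|$ and $|F(p_3)-F(p_2)|$ are then at most $2L^2(a+\zeta)\zeta$. On the other hand,
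\[
\frac{F(p_1)-F(p_0)}{p_1-p_0}-\frac{F(p_3)-F(p_2)}{p_3-p_2}=(p_0+p_1-p_2-p_3)\sum_ka_k^2.
\]
Hence $a^2\le CL^2(a+\zeta)\zeta$, which implies $a\le CL^2\zeta$. So the classes are $(L,CL^3)$-rigid.\hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:ber}}
Case 1 and the lower bound in case 2 follow from Proposition~\ref{prop:keyless}, which is proved in the Appendix. For the upper bound in case 2, apply Theorem~\ref{thm:sphere} with $T(\Ber(p))=p-p^*$, where $p^*$ is the midpoint of a class with two members.

In case 3, a class with at least three members satisfies condition (a) of Theorem~\ref{thm:log}. For two pairs that are not nested, the two middle points belong to different classes, so condition (b) holds. The lower bound in case 4 is Theorem~\ref{thm:loglog}(ii). Theorem~\ref{thm:upper} gives the remaining upper bounds.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:sphere}}
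A \emph{spherical $n$-design} is a finite subset of the unit sphere on which every polynomial of degree at most $n$ has the same average as on the whole sphere. For fixed $q\ge2$, such designs exist in $\bR^q$ with $O(n^{q-1})$ points~\cite{BRV}.

We construct a multiset $\cO_q$ of $n^{O(1)}$ orthogonal matrices with the following property. For every $x\in\bR^q$ and every polynomial $p$ of degree at most $n$, the average of $p(Ux)$ over $U\in\cO_q$ equals the average of $p$ over the sphere of radius $\|x\|_2$.

Take $\cO_1=\{1,-1\}$. For $q\ge2$ and each point $u$ of a spherical $n$-design in $\bR^q$, choose an orthogonal matrix $U_u$ with last column $u$. Let $\cO_q$ consist of the matrices $U_u(U'\oplus1)$ with $U'\in\cO_{q-1}$.

To verify the property, write $x=(x',x_q)$. By induction, averaging over $U'$ gives
\[
\varphi(u)=\bE\,p(x_qu+\|x'\|_2\,w),
\]
where $w$ is uniform on the unit sphere of $u^\perp$. The odd moments of $w$ vanish. Its moments of order $2l$ are constant multiples of those of a centered Gaussian vector with covariance $I-uu^{\mathsf T}$, so they are polynomials of degree at most $2l$ in $u$. Thus $\varphi$ is a polynomial of degree at most $n$, and its average over the design equals its average over the sphere. For uniform $u$, the vector $x_qu+\|x'\|_2\,w$ has norm $\|x\|_2$ and a rotation-invariant law. This proves the property.

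Now let the key be a uniform $U\in\cO_q$, and let the clients transmit $UT(\nu)$, with $a=\max_\Delta\|T\|_2$ in Remark~\ref{rem:transmit}. The conditional probability of each message string is a polynomial of degree at most $n$ in $UT(\nu)$. Its average over the key therefore depends only on $\|T(\nu)\|_2$, so privacy is perfect. The server estimates $UT(\nu)$ and decides whether its norm is closer to $r_0$ or to $r_1$. The error is $e^{-\Omega(n)}$.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:four}}
We need one more lower bound, which replaces the convexity condition of Theorem~\ref{thm:log} by a condition on quadratics.

\begin{proposition}\label{prop:comm}
Let the classes be finite. Suppose that every convex polynomial of degree at most $2$ on $\Delta$ that is constant on each class is constant. Then for every $B>0$ there is $c_B>0$ such that, for small $\eta$, every scheme with at most $B\log\frac1\eta$ bits of communication has $\ln L\ge c_Bt$.
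\end{proposition}
\begin{proof}
Constants in this proof may depend on $B$. Some $\mu_0\in\cH_0$ and $\mu_1\in\cH_1$ have $\beta=\BC(\mu_0,\mu_1)>0$. Otherwise, the mass assigned to the union of the supports of $\cH_0$ would be an affine function contradicting the hypothesis.

Discard the clients with $|\cY_i|=1$, so that $n\le2Bt$. We may assume $L\le\eta^{-1/3}$. Lemma~\ref{lem:correct} then gives $\rho^2(P_{k\mu_0},P_{k\mu_1})\ge\beta t/2$ for every $k$. Fix an integer $M$ with $\ln M\ge8B/\beta$. At most $\beta t/8$ clients have $|\cY_i|>M$, and they contribute at most $\beta t/4$ to this sum. Discard them too, which preserves privacy, and regard all remaining alphabets as subsets of $[M]$. Since $h^2(P,Q)\le\|P-Q\|_1$, the Cauchy--Schwarz inequality gives
\[
\sum_i\|W_{ik}\mu_0-W_{ik}\mu_1\|_2^2\ge\frac{(\beta t/4)^2}{Mn}\ge ct.
\]
Let $U$ be uniform on $[M]$, and consider the convex quadratic
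\[
F(\nu)=\frac1L\sum_{k,i}\|W_{ik}\nu-U\|_2^2.
\]
The preceding bound shows that $F(\mu_0)+F(\mu_1)-2F(\frac{\mu_0+\mu_1}2)\ge ct$.

Modulo constants, the convex polynomials of degree at most $2$ form a closed cone in a finite-dimensional space. On this cone, the largest difference of values within a class vanishes only at zero. By compactness it is at least a constant multiple of the norm. So some $\nu,\nu'$ in the same class satisfy $F(\nu)-F(\nu')\ge c_1t$, for a constant $c_1>0$.

Independently replace each message by a uniform symbol with probability $1-\tau$, where $0<\tau\le1/(2M)$. This also preserves privacy. By Taylor's theorem, for every distribution $P$ on $[M]$,
\[
\KL\bigl(U+\tau(P-U)\,\big\|\,U\bigr)=\frac{M\tau^2}2\|P-U\|_2^2+O(M^3\tau^3).
\]
Apply Lemma~\ref{lem:private} to the modified messages, with $Q$ uniform and $A=n\ln M$. We obtain
\[
\frac{M\tau^2}2\,c_1t-CnM^3\tau^3\le\ln L+\eta n\ln M+2.
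\]
For a sufficiently small constant $\tau$, the left side is $\Omega(t)$. Since $\eta n\to0$, the claim follows.
\end{proof}

We now treat the four cases.

1) Almost all sets of at most $d+1$ points are affinely independent, so Proposition~\ref{prop:keyless} applies.

2) Fix $\mu_b\in\cH_b$. For almost all classes, the $m-2=d$ vectors $\nu-\mu_b$, with $b\in\{0,1\}$ and $\nu\in\cH_b\setminus\{\mu_b\}$, form a basis of $\bR^d$. The affine hulls then meet, so a key is needed.

For the upper bound, assume by symmetry that $|\cH_0|\ge2$. Using this basis, define an affine map $T:\Delta\to\bR^{|\cH_0|}$ that sends $\cH_0$ onto the standard basis and takes a constant value $v$ on $\cH_1$. We have $T(\nu)=v$ only for $\nu\in\aff\cH_1$. This hull has dimension less than $d$, so for almost all classes it misses $\cH_0$. Hence $v$ is not a standard basis vector.

The clients transmit a uniformly random cyclic shift of the coordinates of $T(\nu)$. Under $\cH_0$ this is a uniform standard basis vector, and under $\cH_1$ it is a uniform shift of $v$. The scheme has $|\cH_0|$ keys, perfect privacy, and error $e^{-\Omega(n)}$.

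3) Combine Theorem~\ref{thm:loglog}(i) with Theorem~\ref{thm:sphere}.

4) The upper bound is Theorem~\ref{thm:upper}(i). The Appendix shows that almost all classes that are not concentric satisfy the hypothesis of Proposition~\ref{prop:comm}, which gives the lower bound.\hfill$\square$

\section{Discussion and Future Work}
For finite classes, a long key is needed only when both errors are small. By Theorem~\ref{thm:upper}, a bounded key can give perfect privacy at any fixed correctness error, or arbitrarily small correctness error at any fixed privacy error. Theorem~\ref{thm:log} shows that, under its convexity condition, the larger of the two errors determines the order of the key length.

We do not know whether the restriction on communication can be removed from case 4 of Theorem~\ref{thm:four} when Theorem~\ref{thm:log} does not apply. The smallest instance consists of two nested Bernoulli pairs with different midpoints. Proposition~\ref{prop:comm} shows that they need a logarithmic key when the communication has optimal order. With unrestricted communication, our lower bound for them is only doubly logarithmic.

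It also remains to determine the key length for infinite classes at positive distance, such as two disjoint closed intervals of Bernoulli parameters. For such intervals, Theorem~\ref{thm:log} gives $\kappa(\eps,\eps)=\Omega(\log\frac1\eps)$, while the upper bound from~\cite{KNPS} is a higher power of $\log\frac1\eps$.

\appendix
\subsection*{Proof of Proposition~\ref{prop:keyless}}
Let $V$ be the linear span of all differences of two members of the same class, and fix $\mu_b\in\cH_b$. The affine hulls are disjoint exactly when $\mu_1-\mu_0\notin V$. In that case some affine function equals $b$ on $\cH_b$ for both values of $b$. The clients transmit it as in Remark~\ref{rem:transmit}, with no key.

Suppose instead that the affine hulls meet. Pass to finite subclasses with the same affine hulls. A common point of the hulls is a nonzero signed measure supported within the union of the supports of either class. So we can choose base points with overlapping supports.

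An affine function that is constant on each class takes the same value on both, because the hulls meet. For $\ell=1$, the defect \eqref{eq:defect} and the quantity $\max_{\nu,\nu'\in\cH}|f(\nu)-f(\nu')|$ are therefore seminorms with the same kernel on the finite-dimensional space of affine functions. Hence the classes are $(1,\Gamma)$-rigid for some $\Gamma$. Proposition~\ref{prop:rigid} with $L=1$ shows that $\eps+\delta$ is bounded away from zero over all schemes without a key.\hfill$\square$

\subsection*{The Exceptional Set in Theorem~\ref{thm:four}}
Let $E\subset\bR^{md}$ be the set of concentric configurations, where the points are now allowed to range over $\bR^d$. By the Tarski--Seidenberg theorem, $E$ is semialgebraic. For a nonempty semialgebraic set, $\overline E\setminus E$ has smaller dimension than $E$~\cite[Section~2.8]{BCR}, so it has measure zero. It suffices to show that every configuration violating the hypothesis of Proposition~\ref{prop:comm} lies in $\overline E$.

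Let $F$ be a nonconstant convex polynomial of degree at most $2$ that equals $c_b$ on $\cH_b$. It has no local maximum in $\bR^d$. So, arbitrarily close to each $\nu\in\cH$, we can choose a point $\nu^+$ with $F(\nu^+)>F(\nu)$. Choose distinct numbers $c'_0,c'_1$ with $c_b<c'_b<\min_{\nu\in\cH_b}F(\nu^+)$.

For small $s>0$, the function $F_s=F+s\|\cdot\|_2^2$ satisfies $F_s(\nu)<c'_b<F_s(\nu^+)$ for every $\nu\in\cH_b$. Move each such $\nu$ along the segment towards $\nu^+$ until $F_s$ equals $c'_b$. The Hessian of $F_s$ is positive definite, so $F_s$ differs by a constant from $\|T(\cdot)\|_2^2$ for some affine $T:\bR^d\to\bR^d$. The moved configuration is therefore concentric, and it can be taken arbitrarily close to the original one.\hfill$\square$

\end{document}
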